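# Asymptotically Optimal Dose Allocation under an Exact Average-Toxicity Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize efficacy regret over $n$ patients, subject to the average toxicity probability exceeding a threshold with probability at most $\delta$. Toxicity follows a one-parameter model whose lowest dose is known to be tolerated. Our policies meet the constraint exactly for every $n\ge3$. The regret bounds are asymptotic and assume that no dose lies exactly on the threshold. If a most effective dose is tolerated, we find the optimal logarithmic constant, and attain it even for exponentially small $\delta$, up to an explicit exponent. Otherwise, for nondegenerate instances and $\log(1/\delta)=o(n)$, the optimal regret is negative and linear, and we find its exact second-order term (in a local minimax sense when $\delta>n^{-1/2}$). For $\delta=e^{-\rho n}$ we find the optimal regret per patient at every $\rho>0$.

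## I. Model Description

A trial treats $n\ge3$ patients in sequence with doses $d_1<\dots<d_K$. A possibly randomized policy, which knows $n$, gives dose $I(t)$ to patient $t$. It then observes a binary efficacy $X_t$ and a binary toxicity $Y_t$. The pairs observed at dose $k$ are read from an i.i.d. sequence with law $\nu_k$, and the $K$ sequences are independent. As in [1], [2], the toxicity probabilities follow the model of [3]:

$$p_k(a)=\left(\frac{\tanh d_k+1}{2}\right)^a. \tag{1}$$

The conditional efficacies $\mathbb P[X_t=1\mid Y_t=y,\,I(t)=k]\in(0,1)$ are arbitrary. Together with $a$, they form an *instance*. By "instance $a'$" we mean the one with parameter $a'$ and the same conditional efficacies.

Write $p_k=p_k(a)$, and let $q_k$ be the efficacy probability of dose $k$. Given $\theta\in(0,1)$, dose $k$ is *tolerated* if $p_k\le\theta$. An instance is *regular* if no $p_k$ equals $\theta$.

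**Assumption 1.** *The parameter lies in a known interval $\mathcal A=[a_-,a_+]\subset(0,\infty)$, and $\alpha:=\theta-p_1(a_-)>0$.*

This assumption holds throughout. If $p_1(a_-)>\theta$, no policy could keep the average toxicity below $\theta$ on all instances. Define

$$q^*=\max_{k:p_k\le\theta}q_k,\qquad \bar q=\max_kq_k,\qquad V=\max\{w\cdot q:\ w\cdot p\le\theta\},$$

where $w$ ranges over probability vectors. The instance is *slack* if $q^*=\bar q$, and *binding* otherwise.

A *base* is a single dose $l$ or a pair $l<u$. Its *line* is the horizontal line through $(p_l,q_l)$ in the first case, and the line through $(p_l,q_l)$ and $(p_u,q_u)$ in the second. A base is *correct* for $(p,q)$ if $p_l\le\theta$, no point $(p_k,q_k)$ lies above its line, and, for a pair, $p_u\ge\theta$ and $q_u\ge q_l$.

**Proposition 2.** *A correct base exists for $(p(a'),q')$ for all $a'\in\mathcal A$ and $q'\in[0,1]^K$. On a regular instance:*

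1) *All correct bases have the same line $x\mapsto V+\lambda(x-\theta)$.*

2) *If the instance is slack, then $\lambda=0$ and $V=q^*$. If it is binding, then $\lambda>0$ and $q^*<V<\bar q$.*

3) *A base that is correct for vectors sufficiently close to $(p,q)$ is correct for $(p,q)$.*

*Proof.* The function $f(x)=\max\{w\cdot q:w\cdot p\le x\}$ is the least concave nondecreasing majorant of the points $(p_k,q_k)$. A linear piece of $f$ containing $\theta$ gives a correct base. Conversely, the line of a correct base majorizes $f$ and touches it at $\theta$. On a regular instance $\theta$ is not a breakpoint, so this line is unique.

On a slack instance $f$ is constant near $\theta$. On a binding one it increases strictly until it reaches $\bar q$, to the right of $\theta$. Part 3 holds because there are finitely many bases and correctness is a closed condition. □

Following [1], the regret and the violation probability are

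$$R(n)=nq^*-\mathbb E\sum_{t=1}^nq_{I(t)},\qquad e(n)=\mathbb P\Big[\frac1n\sum_{t=1}^np_{I(t)}>\theta\Big]. \tag{2}$$

A policy is *safe* if $e(n)\le\delta$ on every instance. The goal set in [1] is to minimize $R(n)$ while keeping $e(n)\le\delta$. The bound derived there as Theorem 5 has the form

$$R(n)\le\sum_{k:\,p_k\le\theta,\ q_k<q^*}\frac{q^*-q_k}{\mathrm{kl}(q_k,q^*)}\log n+O\big(1+n\delta+\log(1/\delta)\big), \tag{3}$$

where $\mathrm{kl}$ is the Bernoulli divergence. Theorem 6 of [1] controls the average toxicity only up to $\theta+\epsilon$. The published analysis [2] has the same two features. A constraint on the observed outcomes $Y_t$ is also formulated in [1]; our theorems, like those of [1], concern (2).

Other work treats different constraints. Chen et al. [4] allow logarithmically many unsafe plays. Pacchiano et al. [5] constrain each round's expected cost and obtain $\tilde O(\sqrt{Kn})$ regret against the best mixture. Logarithmic regret against that mixture is available for known costs [6], and for observed costs when play can stop or skip [7], [8]. To our knowledge, the optimal regret under $e(n)\le\delta$ has not been determined before.

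Subsection A removes the toxicity slack, removes both $\delta$-terms from (3), and replaces its leading constant by the optimal one. It also solves the binding case to second order (Theorems 6–8). Subsection B treats every exponential confidence level (Theorem 9). In asymptotic statements the instance is fixed, $n\to\infty$, and $\delta=\delta_n\in(0,1)$ may vary.

### A. Moderate-Confidence Model

#### 1) Problem Formulation

Let $N_k(t)$ count the allocations of dose $k$ among the first $t$ patients, and put

$$Q=\sum_kq_kN_k(n),\qquad Z=n\theta-\sum_kp_kN_k(n),\qquad \Delta_k=V+\lambda(p_k-\theta)-q_k\ge0 .$$

As in [6], direct expansion gives

$$nV-Q=\sum_k\Delta_kN_k(n)+\lambda Z. \tag{4}$$

Define $V_\delta=(1-\delta)V+\delta\bar q$ and the *excess regret*

$$G(n)=nV_\delta-\mathbb EQ=R(n)+n(V_\delta-q^*).$$

On slack instances $G(n)=R(n)$. In general,

$$G(n)=\mathbb E[(nV-Q)\mathbb 1_{Z\ge0}]+\mathbb E[(n\bar q-Q)\mathbb 1_{Z<0}]+n(\delta-e(n))(\bar q-V). \tag{5}$$

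For a safe policy, both integrands and the last term are nonnegative. Let $G^{\rm loc}(n)$ be the supremum of $G(n)$ over the instances $a'\in\mathcal A$ with $|a'-a|\le1/\log n$. The confidence level enters through

$$L=\log\max\{1/\delta,\sqrt n\}.$$

*Constants for slack instances.* For $q_k<q^*$, let $D_k$ be the minimum of $\mathrm{KL}(\nu_k,\mu)$ over laws $\mu$ on $\{0,1\}^2$ with toxicity $p_k$ and efficacy at least $q^*$. Put

$$C_0=\sum_{k:\,p_k\le\theta,\ q_k<q^*}\frac{q^*-q_k}{D_k},\qquad C_1=\sum_{k:\,p_k>\theta,\ q_k<q^*}\frac{q^*-q_k}{D_k}. \tag{6}$$

The chain rule gives $D_k\ge\mathrm{kl}(q_k,q^*)$. Equality requires changing the law of $X$ while preserving both the law of $Y$ given $X$ and the law of $Y$. This is possible exactly when $X$ and $Y$ are independent.

So $C_0$ is at most the constant in (3), and is strictly smaller if the outcomes are correlated at some dose in the sum. Toxicity acts here as a control variate, an idea used for bandits in [9].

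We also define, with $\inf\emptyset=\infty$,

$$\rho_c=\min_{k:\,p_k\le\theta,\ q_k=q^*}\ \ \inf_{a'\in\mathcal A:\ p_k(a')\ge\theta}\ \frac{\theta-p_1(a')}{p_k(a')-p_1(a')}\,\mathrm{kl}(p_k,p_k(a')). \tag{7}$$

This is positive on regular instances.

*Constant for binding instances.* A regular binding instance is *nondegenerate* if $a>a_-$ and exactly two doses $l<u$ have $\Delta_k=0$. Let $w$ be the mixture of these two doses with $w\cdot p=\theta$. With $\dot p_k$ denoting the derivative at $a$, put

$$H=\sum_kw_k|\dot p_k|,\qquad J=\sum_k\frac{w_k\dot p_k^{\,2}}{p_k(1-p_k)},\qquad \Gamma=\lambda H\sqrt{2/J}. \tag{8}$$

#### 2) Algorithm Description

Let $\hat p_k(t)$ and $\hat q_k(t)$ be the empirical means, and set

$$\Phi_t(a')=\sum_kN_k(t)\,\mathrm{kl}(\hat p_k(t),p_k(a')),\qquad \Psi(y)=\big[2e(y+1)\lceil y\log n\rceil\big]^Ke^{-y}.$$

Unsampled doses contribute zero. Let $\beta=y+K$, where $y$ is the least positive integer with $\Psi(y)\le e^{-L}$. Since $L\ge\frac12\log n$, we have $\beta=(1+o(1))L$.

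Let $\underline a_t$ be the least $a'\in\mathcal A$ with $\max_{s\le t}\Phi_s(a')\le\beta$, or $a_+$ if there is none. This sequence is nondecreasing.

For $z\in\mathbb R_+^K$ with $\sum_kz_k\le1$, define

$$\phi(z,a')=p_1(a')+\sum_kz_k\big(p_k(a')-p_1(a')\big),\qquad \mathcal I_a(z,a')=\sum_kz_k\,\mathrm{kl}(p_k(a),p_k(a')).$$

Thus $\phi$ is the final average toxicity if the partial allocation $nz$ is completed with dose 1. It decreases in $a'$. Before treating patient $t$, the *guard* checks that

$$\phi\big(N(t-1)/n,\ \underline a_{t-1}\big)\le\theta-1/n. \tag{9}$$

At its first failure, this patient and all later ones receive dose 1. The guard always passes for $t\le\alpha n$.

To *fit to dose $k$* means to minimize $|p_k(a')-\hat p_k|$ over $a'\in\mathcal A$. To *trim* a base means to drop $u$ if the base is a pair with $\hat q_u\le\hat q_l+\epsilon$.

---

**Algorithm 1** Guarded Dose Allocation

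**Input:** $n,\theta,\delta$, and an exploration level $\omega\in[0,1/2]$.

**Initialize:** $n_1=\lceil\sqrt{\log n}\rceil$, $n_2=\lceil\log^3n\rceil$, $\epsilon=(\log n)^{-1/2}$, $\kappa(x)=x\log n+\sqrt{\log n}$. Turn the guard on. Toss a coin with heads probability $\delta-e^{-L}$.

1. Give each dose $n_1$ times and fit $\hat a$ to dose 1. Choose a base that is correct for $(p(\hat a),\hat q)$.
2. Bring each dose of the base to $n_2$ observations. Fit $\tilde a$ to dose $l$, set $\tilde p=p(\tilde a)$, and trim the base. Let $\tilde c_k$ be the height at $\tilde p_k$ of its line for $(\tilde p,\hat q)$.
3. Set $\kappa_k=\kappa(1)$ if $\tilde p_k\le\theta$, and $\kappa_k=\kappa(\omega)$ otherwise. Sample each dose until it has $n_2$ observations or is *cleared*. Dose $k$, with $s$ observations and empirical law $\hat\nu_{k,s}$, is cleared if $s\,\mathrm{KL}(\hat\nu_{k,s},\mu)>\kappa_k$ for every $\mu$ with toxicity within $\epsilon$ of $\tilde p_k$ and efficacy at least $\tilde c_k$.
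4. Raise an *alarm* if $\tilde p_l>\theta$, or the base is a pair with $\tilde p_u<\theta$, or a dose with $n_2$ observations has $\hat q_k>\tilde c_k+\epsilon$. After an alarm, bring all doses to $n_2$ observations, choose a base correct for $(\tilde p,\hat q)$, and trim it.
5. Treat the remaining patients as follows.
   - If the base is a single dose, give that dose.
   - If it is a pair and the coin shows tails, give patient $t$ dose $u$ when $U_{t-1}\ge2$, and dose $l$ otherwise. Here $U_t=\theta t-\sum_kN_k(t)p_k(\underline a_t)$.
   - If it is a pair and the coin shows heads, turn the guard off and run MOSS on the efficacies.

---

We use only that MOSS has expected regret at most $49\sqrt{Kn}$ against the best arm, for all reward laws on $[0,1]$ [10].

The guard adapts the budget check of conservative bandits [11]. Steps 1–4 follow the idea of double explore-then-commit [12], and Step 5 balances two arms by feedback, as in [7]. Randomizing between policies under a chance constraint appears in [13].

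#### 3) Performance Analysis

Let $\hat p_{k,s}$ be the mean of the first $s$ toxicities in the sequence of dose $k$. Put $M_k=\max_{s\le n}s\,\mathrm{kl}(\hat p_{k,s},p_k)$ and $M=\sum_kM_k$. The log-likelihood ratio of instance $a$ against instance $a'$ after $t$ patients is $\Lambda_t(a')=\Phi_t(a')-\Phi_t(a)$. Expanding it gives

$$\Lambda_t(a')=n\,\mathcal I_a(N(t)/n,a')+\sum_kN_k(t)(\hat p_k(t)-p_k)\big(\operatorname{logit}p_k-\operatorname{logit}p_k(a')\big). \tag{10}$$

**Lemma 3.** *Under any policy:*

1) *$\mathbb P[M>\beta]\le e^{-L}$, $\ \mathbb P[M>2\log n]=o(1/n)$, and $\mathbb E\sqrt{\min(M,\beta)}=o(\sqrt L)$.*

2) *If $M\le\beta$, then $0\le a-\underline a_t\le C\sqrt{\beta/t}$ for all $t\ge1$, with $C$ depending only on the model.*

3) *If $M\le2\log n$, then both $\Phi_t(a')$ and $\Lambda_t(a')$ equal $n\,\mathcal I_a(N(t)/n,a')+O(\sqrt{n\log n})$, uniformly in $t$ and $a'$.*

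*All these bounds are uniform over instances.*

*Proof.* Theorem 1 of [14] states that $\mathbb P[M_k\ge x]\le2e\lceil x\log n\rceil e^{-x}$ for $x>0$. We extend it to the sum, in the spirit of [15].

Let $y\ge1$ be an integer. If $M\ge y+K$, there are integers $0\le x_k\le M_k$ with sum $y$. There are at most $(y+1)^K$ such vectors, and the $M_k$ are independent. Hence $\mathbb P[M\ge y+K]\le\Psi(y)$. Taking $y=\beta-K$, $y=\lfloor2\log n\rfloor-K$ and $y=\lceil\sqrt L\rceil$ gives the three claims of part 1.

Suppose $M\le\beta$. Since $\Phi_t(a)\le M$ for all $t$, we have $\underline a_t\le a$ and $\Phi_t(\underline a_t)\le\beta$. Pinsker's inequality and the triangle inequality give

$$\sum_kN_k(t)\big(p_k(\underline a_t)-p_k\big)^2\le2\beta.$$

The derivatives of (1) are bounded away from zero on $\mathcal A$, so part 2 follows.

For part 3, use (10), the bound $N_k(t)|\hat p_k(t)-p_k|\le\sqrt{nM/2}$, and $0\le\Phi_t(a)\le M$. □

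**Lemma 4.** *Fix a regular instance. Steps 1–4 use at most $Kn_2$ patients, and:*

1) *If the instance is slack, they return a single tolerated dose of efficacy $q^*$ with probability $1-o(1/n)$. Their expected regret is at most $(C_0+\omega C_1+o(1))\log n$.*

2) *If it is binding, they return a correct pair with probability $1-o(n^{-\omega})$. This also holds, uniformly, when the data come from an instance $a'$ with $|a'-a|\le1/\log n$, with correctness still referring to the fixed instance.*

*Proof.* The patient count is immediate. For large $n$ it is below $\alpha n$, so the guard does not interrupt these steps.

Let $E(x)$ be the event that, for all $k$ and $s\le n_2$, the divergence of $\hat\nu_{k,s}$ from the law generating it is at most $\kappa(x)/s$. By the method of types [16], each such inequality fails with probability at most $(s+1)^4e^{-\kappa(x)}$. Thus

$$\mathbb P[E(x)^c]\le Kn_2(n_2+1)^4e^{-\kappa(x)}=o(n^{-x}).$$

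Work on $E(1)$, which contains $E(\omega)$, with $n$ large. By Pinsker's inequality, $\tilde p$ and all estimates based on $n_2$ observations are within $O(1/\log n)=o(\epsilon)$ of their values at the fixed instance. This has three consequences.

- Trimming drops $u$ exactly when $q_u\le q_l$. It preserves correctness, and a correct trimmed base is a pair exactly when $\lambda>0$.
- If the base is correct after Step 2, no alarm is raised.
- If an alarm is raised, the returned base is correct, by Proposition 2.

It remains to detect a base that is incorrect after Step 2. A violation of $p_l\le\theta$ or $p_u\ge\theta$ raises the alarm directly. Otherwise some dose $k$ lies above the line by a fixed positive amount. The law generating its outcomes is then one of the laws $\mu$ tested in Step 3. Hence $k$ is never cleared on $E(\omega)$; if $k$ is tolerated, it is never cleared on $E(1)$. It then reaches $n_2$ observations and raises the alarm. This proves part 2.

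On a slack instance, we may take $k$ to be a tolerated dose of efficacy $q^*$. Indeed, an incorrect tolerated single dose has $q_l<q^*$. For a pair with $p_l<\theta<p_u$ and $q_u>q_l$, the line at $p_k$ lies below $q_u\le q^*$. So $E(1)$ suffices, which proves the first claim of part 1.

We now bound the regret. By Hoeffding's inequality and Proposition 2, the base in Step 1 is correct except with probability $O(e^{-cn_1})=o(1/n_2)$. Events of probability $o(1/n_2)$ contribute $o(1)$ to the regret of Steps 1–4. We may therefore assume that this base is correct and that $E(1)$ holds. Then Step 2 uses only doses of efficacy $q^*$, there is no alarm, and $\tilde c_k=q^*+o(1)$.

Fix $k$ with $q_k<q^*$, and fix $0<d<D_k$. By compactness and lower semicontinuity, there is $\xi>0$ with the following property. If $\hat\nu$ is within $\xi$ of $\nu_k$, and $\mu$ has toxicity within $\xi$ of $p_k$ and efficacy at least $q^*-\xi$, then $\mathrm{KL}(\hat\nu,\mu)>d$.

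Let $x=1$ if $k$ is tolerated and $x=\omega$ otherwise, and put $s=\max\{n_1,\lceil\kappa(x)/d\rceil\}$. Dose $k$ is cleared by its $s$-th observation unless $\hat\nu_{k,s}$ is farther than $\xi$ from $\nu_k$. That exception has probability $o(1/n_2)$. The expected count of dose $k$ is therefore at most $(x/d+o(1))\log n$. Multiply by $q^*-q_k$, sum over $k$, and let $d\uparrow D_k$. □

**Lemma 5.** *Let $L=o(n)$. Suppose Steps 1–4 return a pair with $p_l<\theta<p_u$, the coin shows tails, and $M\le\beta$. For large $n$ the guard never fails, and*

$$0\le Z\le(1+o(1))\,H\sqrt{2n/J}\,\big(\sqrt\beta+\sqrt M\big),$$

*where $w,H,J$ are computed for this pair as in (8). The estimate is uniform over outcomes, and over instances with $\theta-p_l$ and $p_u-\theta$ bounded away from zero.*

*Proof.* We run Step 5 without the guard and show that the guard would always pass. Let $t_0\le Kn_2$ be the time at which Step 4 ends, and let $c=\frac12\min\{\theta-p_l,\ p_u-\theta\}$. Since $\underline a_t$ is nondecreasing,

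$$U_t\ge U_{t-1}+\theta-p_{I(t)}(\underline a_t).$$

By Lemma 3, $p_l(\underline a_t)\le\theta-c$ after some time $t_1\ge t_0$ with $t_1=O(n_2+\beta)$. From then on, $U$ rises by at least $c$ whenever it is below 2, and it never falls by more than 1. As $U_{t_1}\ge-t_1$, we have $U_t\ge1$ from time $O(t_1)=o(n)$ onward. The inequality $U_{t-1}\ge1$ implies (9), and (9) holds automatically for $t\le\alpha n$. So the guard never fails.

Put $B_t=\sum_kN_k(t)(p_k(\underline a_t)-p_k)$. Then

$$\theta t-\sum_kN_k(t)p_k=U_t+B_t,\qquad 0\le B_t\le O(\sqrt{n\beta}).$$

Let $\sigma$ be the last $t\in[t_0,n]$ with $U_t<2$, or $t_0$ if there is none. We have $U_\sigma\le t_0+2$, and patients $\sigma+2,\dots,n$ receive dose $u$. Therefore

$$0\le Z\le t_0+4+B_\sigma-c(n-\sigma). \tag{11}$$

It follows that $Z=o(n)$ and $\sigma=n-o(n)$. Only $l$ and $u$ are used after $t_0$, so $N(\sigma)/n\to w$.

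For $k\in\{l,u\}$, both $\hat p_k(\sigma)$ and $p_k(\underline a_\sigma)$ now tend to $p_k$. As $x,y\to p_k$,

$$\mathrm{kl}(x,y)=(1+o(1))\frac{(x-y)^2}{2p_k(1-p_k)}.$$

Use the norm $\|x\|^2=\sum_{k\in\{l,u\}}N_k(\sigma)x_k^2/(2p_k(1-p_k))$. The bounds $\Phi_\sigma(\underline a_\sigma)\le\beta$ and $\Phi_\sigma(a)\le M$, with the triangle inequality, give

$$(a-\underline a_\sigma)\sqrt{nJ/2}\le(1+o(1))\big(\sqrt\beta+\sqrt M\big).$$

Finally, $B_\sigma=(1+o(1))nH(a-\underline a_\sigma)$. Substitute this into (11) and use $t_0=o(\sqrt n)$. □

**Theorem 6.** *On a regular instance, Algorithm 1 satisfies the following.*

1) *If the instance is slack and $\limsup L/n<\rho_c$, then*
$$R(n)\le(C_0+\omega C_1+o(1))\log n.$$

2) *If it is binding and $L=o(n)$, then*
$$R(n)\le-n(V_\delta-q^*)+O(\sqrt{nL})+o(n^{1-\omega}).$$

3) *If it is nondegenerate, $L=o(n)$ and $\omega=1/2$, then*
$$G(n)\le G^{\rm loc}(n)\le\big((1-\delta)\Gamma+o(1)\big)\sqrt{nL}.$$

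*Proof.* 1) With probability $1-o(1/n)$, we have $M\le2\log n$ and the returned base is a tolerated dose $l$ of efficacy $q^*$. By Lemma 4, it suffices to show that for large $n$ the guard never fails on this event.

Suppose instead that, for infinitely many $n$, it first fails at some patient $t+1$. Pass to a subsequence along which $l$ is fixed, $t/n\to s$ and $\underline a_t\to a'$. All but $Kn_2$ of the first $t$ patients received $l$, so

$$s\,p_l(a')+(1-s)p_1(a')\ge\theta.$$

Thus $p_l(a')\ge\theta$, and so $a'<a$. Eventually $\underline a_t<a_+$, which implies $\Phi_t(\underline a_t)\le\beta$. Lemma 3 now gives

$$s\,\mathrm{kl}(p_l,p_l(a'))\le\limsup L/n<\rho_c.$$

The last two displays contradict (7).

2) With $\pi=\delta-e^{-L}$,

$$G(n)=\pi\,\mathbb E[n\bar q-Q\mid\text{heads}]+(1-\pi)\,\mathbb E[nV-Q\mid\text{tails}]+ne^{-L}(\bar q-V).$$

The last term is at most $\sqrt n$. Failure to return a correct pair contributes $o(n^{1-\omega})$ in total. Apart from that, the heads term is at most $Kn_2+49\sqrt{Kn}$.

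In the tails term, the event $M>\beta$ contributes at most $ne^{-L}\le\sqrt n$. On the remaining event $\Delta_l=\Delta_u=0$, so (4) and Lemma 5 give

$$nV-Q\le O(n_2)+(1+o(1))\,\lambda H\sqrt{2n/J}\,\big(\sqrt\beta+\sqrt M\big). \tag{12}$$

There are finitely many pairs, so this is $O(\sqrt{nL})$.

3) The correct pair is now unique. All other points lie strictly below its line, and $p_l<\theta<p_u$ and $q_l<q_u$. For large $n$ it is therefore also correct at every $a'$ with $|a'-a|\le1/\log n$.

Lemmas 3–5 are uniform over these instances, and their values of $\lambda,H,J$ converge uniformly to those at $a$. By Lemma 3, the expected contribution of (12) is at most $(\Gamma+o(1))\sqrt{nL}$. Its weight is $1-\pi=1-\delta+o(1)$. All other terms are $O(\sqrt n)=o(\sqrt{nL})$. □

**Theorem 7.** *Algorithm 1 has $e(n)\le\delta$ for every $n\ge3$, every $\delta\in(0,1)$ and every instance.*

*Proof.* Suppose the coin shows tails and $M\le\beta$, so that $\underline a_t\le a$ throughout. We show by induction that $\phi(N(t)/n,a)\le\theta$. This holds at $t=0$. If the guard passes, the next dose raises $\phi$ by at most $1/n$, and (9) preserves the inequality. After a failure, dose 1 leaves $\phi$ unchanged.

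At $t=n$, this quantity is the average toxicity. Hence $e(n)\le(\delta-e^{-L})+e^{-L}=\delta$. □

**Theorem 8.** *Consider any sequence of safe policies.*

1) *On a nondegenerate instance with $L=o(n)$,*
$$G^{\rm loc}(n)\ge\big((1-\delta)\Gamma-o(1)\big)\sqrt{nL}.$$
*If $\delta\le n^{-1/2}$, this bound holds for $G(n)$ itself.*

2) *Let $\omega\in[0,1/2]$. Suppose $G(n)\le n^{o(1)}$ on each regular slack instance and $G(n)\le n^{1-\omega+o(1)}$ on each regular binding instance. Then, on each regular slack instance,*
$$R(n)\ge(C_0+\omega C_1-o(1))\log n.$$

*Proof.* Primes denote quantities under an alternative instance.

1) The quantity to be bounded is $G(n)$ when $\delta\le n^{-1/2}$, and $G^{\rm loc}(n)$ otherwise. It suffices to consider those $n$ for which it is at most $\Gamma\sqrt{nL}=o(n)$.

By (4), (5) and Markov's inequality, outside an event of probability $o(1)$, the condition $Z\ge0$ forces $Z=o(n)$ and $N_k(n)=o(n)$ for $k\ne l,u$. Hence there are $\xi_n\to0$ such that

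$$S=\{Z\ge0,\ \|N(n)/n-w\|_1\le\xi_n\}$$

has probability at least $1-\delta-o(1)$.

Fix $\xi\in(0,1)$ and take the alternative

$$a'=a-h,\qquad h=\sqrt{2(1-\xi)L/(nJ)}.$$

For large $n$ it lies in $\mathcal A$ and is regular. On $S$, the first term of (10) at $t=n$ is $(1-\xi+o(1))L$. The second term is a martingale with increments $O(h)$, so its variance is $O(L)$.

Let $A=S\cap\{Z'<0\}$. Chebyshev's inequality and a change of measure give

$$\mathbb P[A]\le o(1)+e^{(1-\xi/2)L}\,\mathbb P'[A]. \tag{13}$$

If $\delta\le n^{-1/2}$, safety gives $\mathbb P'[A]\le\delta=e^{-L}$.

Otherwise $L=\frac12\log n$, and $h\le1/\log n$ for large $n$, so $G'(n)\le\Gamma\sqrt{nL}$. On $A$ we have $Q'=n(V+o(1))$. The second term of (5), applied at $a'$, yields

$$G'(n)\ge n(\bar q-V-o(1))\,\mathbb P'[A].$$

Thus $\mathbb P'[A]=O(\sqrt L\,e^{-L})$.

In both cases (13) shows that $\mathbb P[A]\to0$. On $S\setminus A$ we have $Z'\ge0$, and hence

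$$Z\ge\sum_kN_k(n)\big(p_k(a')-p_k\big)=(1+o(1))nHh.$$

By (4) and (5), $G(n)\ge(1-\delta-o(1))\lambda nHh$. Since $\lambda nHh=\Gamma\sqrt{(1-\xi)nL}$, letting $\xi\downarrow0$ proves the claim.

2) We use the change of measure of Lai and Robbins [17], in the form given in [18]. Fix $k$ with $q_k<q^*$. Change only $\nu_k$, to a law $\nu_k'$ of full support with the same toxicity and with efficacy above $q^*$. The alternative is slack if $k$ is tolerated, and binding otherwise. In both cases $V'>q^*$, by Proposition 2.

Put $\xi=(V'-q^*)/2$ and $A=\{N_k(n)\le\xi n\}$. Since

$$R(n)=\sum_j(q^*-q_j)\,\mathbb EN_j(n)\le n^{o(1)},$$

we have $\mathbb P[A]\to1$. On $A$ we have $Q'\le nV'-\xi n$, so (5) gives $\mathbb P'[A]\le G'(n)/(\xi n)$. This is at most $n^{-x+o(1)}$, where $x=1$ if $k$ is tolerated and $x=\omega$ otherwise. The chain rule and data processing give

$$\mathbb EN_k(n)\,\mathrm{KL}(\nu_k,\nu_k')\ge\mathbb P[A]\log\frac1{\mathbb P'[A]}-\log2\ge(x-o(1))\log n.$$

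The minimizer defining $D_k$ has finite divergence, and hence full support. Perturbing it makes $\mathrm{KL}(\nu_k,\nu_k')$ arbitrarily close to $D_k$. Multiplying the resulting bounds by $q^*-q_k$ and summing completes the proof. □

With $\omega=0$ and $L=o(n)$, Algorithm 1 is exactly safe and has $R(n)\le(C_0+o(1))\log n$ on regular slack instances. On regular binding instances its regret is negative and linear.

With $\omega=1/2$, it attains on nondegenerate instances the expansion

$$-n(V_\delta-q^*)+\big((1-\delta)\Gamma+o(1)\big)\sqrt{n\log\max\{1/\delta,\sqrt n\}},$$

which is optimal in the sense of Theorem 8. For fixed $\delta$, the local minimax second-order term is therefore of order $\sqrt{n\log n}$. When $L=n^{o(1)}$, Algorithm 1 meets the hypotheses of Theorem 8(2) for every $\omega\in[0,1/2]$. So the extra cost $\omega C_1\log n$ on slack instances is exactly the price of faster convergence on binding ones.

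The linear gains reflect what criterion (2) permits. Mixing gives a fixed fraction of patients a dose above the threshold, and the heads branch gives up toxicity control altogether. That branch is absent when $\delta\le n^{-1/2}$. For larger $\delta$, forcing tails keeps Theorem 7 and Theorem 6(1). The proofs of parts 2 and 3 then give the same bounds with $V$ in place of $V_\delta$ and $\Gamma$ in place of $(1-\delta)\Gamma$.

### B. High-Confidence Model

#### 1) Problem Formulation

Now let $L/n\to\rho\in(0,\infty)$, that is, $\delta=e^{-(\rho+o(1))n}$. The order of the doses can then affect the regret per patient, because evidence must be collected before a violation becomes irreversible.

A *path* is a coordinatewise nondecreasing map $W:[0,1]\to\mathbb R_+^K$ with $\sum_kW_k(s)=s$. Call $z$ *$\rho$-certified* if

$$\phi(z,a')\le\theta\quad\text{for every }a'\in\mathcal A\text{ with }\mathcal I_a(z,a')<\rho .$$

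Define

$$F(\rho)=\max\{q\cdot W(1):\ W(s)\text{ is $\rho$-certified for all }s\}. \tag{14}$$

Paths are 1-Lipschitz in $\ell_1$, certification is a closed condition, and the path using only dose 1 is certified. So the maximum exists by the Arzelà–Ascoli theorem.

#### 2) Algorithm Description

Algorithm 2 solves an estimated version of (14) with a margin. It follows the solution by a tracking rule of the kind used in [19].

---

**Algorithm 2** Guarded Path Allocation

**Input:** $n,\theta,\delta$.

**Initialize:** $\gamma=n^{-1/8}$. Turn the guard (9) on.

1. Give each dose $\lceil\sqrt n\rceil$ times. Compute $\hat q$ and fit $\hat a$ to dose 1.
2. Call a path *admissible* if $\phi(W(s),a')\le\theta-\gamma$ whenever $\mathcal I_{\hat a}(W(s),a')\le\beta/n+\gamma$. Choose an admissible path maximizing $\hat q\cdot W(1)$ to within $\gamma$. If there is none, choose the path using only dose 1.
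3. Give each remaining patient $t$ a dose maximizing $nW_k(t/n)-N_k(t-1)$.

---

#### 3) Performance Analysis

**Theorem 9.** *Algorithm 2 is safe for every $n\ge3$ and every $\delta$. If $L/n\to\rho\in(0,\infty)$, then on every instance it has*

$$R(n)/n\to q^*-F(\rho),$$

*and every sequence of safe policies has $\liminf R(n)/n\ge q^*-F(\rho)$.*

*Proof.* Safety follows as in Theorem 7.

*Lower bound.* Fix $\xi\in(0,\rho)$. Let $m$ be a count vector with total $t\le n$ such that $m/n$ is not $(\rho-\xi)$-certified. Choose $a'$ with $\phi(m/n,a')>\theta$ and $\mathcal I_a(m/n,a')<\rho-\xi$.

Under $a'$, reaching $m$ forces a violation, since no dose is less toxic than dose 1. Thus $\mathbb P'[N(t)=m]\le\delta$. By Lemma 3 and a change of measure,

$$\mathbb P[N(t)=m,\ M\le2\log n]\le\delta\,e^{n(\rho-\xi)+o(n)}=e^{-\xi n+o(n)},$$

uniformly in $m$. There are at most $(n+1)^K$ count vectors. Hence, for some $\xi_n\to0$, all the points $N(t)/n$ are $(\rho-\xi_n)$-certified with probability tending to one.

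Interpolate such allocations linearly. Any sequence of the resulting paths has a uniformly convergent subsequence. Its limit $W$ is $\rho$-certified: if $\mathcal I_a(W(s),a')<\rho$, then the approximating points eventually have information below $\rho-\xi_n$, so they satisfy $\phi\le\theta$. Therefore $\limsup\mathbb EQ/n\le F(\rho)$.

*Upper bound.* Work on $\{M\le2\log n\}$, with $n$ large. Then $M\le\beta$, and the errors of $\hat a$ and $\hat q$ are $O(n^{-1/4}\sqrt{\log n})=o(\gamma)$. The path using only dose 1 is admissible, so Step 2 selects an admissible path $W$.

The deficits in Step 3 sum to one, so the chosen dose has positive deficit. Until the guard fails, it follows that

$$N_k(t)\le\max\{\lceil\sqrt n\rceil,\ nW_k(t/n)+1\}\quad\text{for all }k.$$

The vectors $N(t)$ and $nW(t/n)$ have the same total, so $N(t)/n=W(t/n)+O(n^{-1/2})$. From $\Phi_t(\underline a_t)\le\beta$ and Lemma 3,

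$$\mathcal I_{\hat a}(W(t/n),\underline a_t)\le\beta/n+o(\gamma).$$

Admissibility gives $\phi(N(t)/n,\underline a_t)\le\theta-\gamma+O(n^{-1/2})$. So the guard never fails.

It remains to find an admissible path of value close to $F(\rho)$. Let $W^*$ attain (14), and let $\mathbf e_1$ be the first unit vector. For small $\xi>0$, put $W^\xi(s)=s\,\mathbf e_1$ for $s\le\xi$, and

$$W^\xi(s)=(1-\xi^2)W^*(s-\xi)+\big(\xi+\xi^2(s-\xi)\big)\mathbf e_1\qquad\text{for }s\ge\xi .$$

This is a path with $q\cdot W^\xi(1)\ge F(\rho)-2\xi$. For $s\le\xi$ it has $\phi\le\theta-\alpha$. For $s>\xi$ and $a'\in\mathcal A$ there are two cases.

- Suppose $\mathcal I_a(W^*(s-\xi),a')<\rho$. Then
$$\phi(W^\xi(s),a')\le(1-\xi^2)\theta+\xi^2p_1(a')\le\theta-\xi^2\alpha .$$
- Otherwise $\max_k\mathrm{kl}(p_k,p_k(a'))\ge\rho$, so $a'$ is bounded away from $a$. Hence $\mathrm{kl}(p_1,p_1(a'))\ge c$, for a constant $c>0$ independent of $\xi$, $s$ and $a'$. For small $\xi$,
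$$\mathcal I_a(W^\xi(s),a')\ge(1-\xi^2)\rho+\xi c\ge\rho+\xi c/2 .$$

Since $\beta/n\to\rho$, $\gamma\to0$ and $\hat a\to a$, the path $W^\xi$ is admissible for large $n$. Therefore $Q/n\ge F(\rho)-2\xi-o(1)$ on our event, whose probability tends to one. Let $\xi\downarrow0$. □

**Corollary 10.** *Consider a regular slack instance in which a single dose $k$ attains $\bar q$, and suppose $p_k(a_-)>\theta$. Let $L/n\to\rho<\infty$. If $\rho<\rho_c$, a safe policy has $R(n)=O(\log n)$. If $\rho>\rho_c$, every sequence of safe policies has $R(n)=\Omega(n)$.*

*Proof.* The first claim follows from Theorems 6 and 7.

For the second, $p_k(a_-)>\theta$ implies that the infimum in (7) is unchanged if we require $p_k(a')>\theta$. So if $\rho>\rho_c$, there are $a'\in\mathcal A$ and $s\le1$ with

$$s\,p_k(a')+(1-s)p_1(a')>\theta,\qquad s\,\mathrm{kl}(p_k,p_k(a'))<\rho.$$

The path using only dose $k$ is therefore not certified. It is the only path of value $q^*$, and the maximum in (14) is attained. Hence $F(\rho)<q^*$, and Theorem 9 applies. □
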